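# Learning Almost All Chain Graph Models in Polynomial Time, from Exact Tests or from Gaussian Data with Random Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of learning a chain graph (CG) model, under the Lauritzen-Wermuth-Frydenberg interpretation, that is drawn uniformly from all the CG models over $n$ nodes. We give a randomized algorithm with two guarantees. (i) Given exact independence tests, it always identifies the model. With probability $1-\delta$, it uses $O(n^2/\delta)+\delta^{-O(1)}$ tests and time polynomial in $n$ and $1/\delta$. The order $n^2$ is optimal. (ii) Suppose that the data are Gaussian and that the edge weights are independent, bounded and of bounded density, with those of undirected edges scaled by the size of their component. Then, for fixed $\delta$, the algorithm identifies the model with probability $1-\delta$ in polynomial time from polynomially many samples. Its output is then within expected total variation distance $\delta$ of the exact Bayesian posterior. We assume neither sparsity, nor strong faithfulness, nor equal variances. Both results also hold for directed acyclic graph models.

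## 1 INTRODUCTION

The choice of a class of graphical models depends on how many independence models the class represents and on how hard they are to learn. The first question is addressed in (Peña 2007), where models are sampled uniformly via Markov chain Monte Carlo (MCMC). The results there suggest that most chain graph (CG) models are neither undirected graph (UG) models nor directed acyclic graph (DAG) models. That work takes this as an argument for learning CG models, and proposes to do so by MCMC. The argument leaves open whether the many additional models can be learnt at a reasonable cost.

There are two reasons for doubt. The first is computational. An UG model is identified by one independence test per pair of nodes, whereas DAG and CG models need exponentially many tests in the worst case, because any single independence between two nodes is a DAG model. The available algorithms for CG models search through conditioning sets or equivalent graphs (Ma et al. 2008, Peña et al. 2014, Javidian et al. 2020). We know of no polynomial bound for them on dense graphs, and almost all models are dense.

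The second reason is statistical. Guarantees for finite samples usually assume strong faithfulness, i.e. that the non-zero partial correlations are not small (Kalisch and Bühlmann 2007). This often fails for random weights (Uhler et al. 2013). Other guarantees for DAG models restrict the error variances (Ghoshal and Honorio 2018) or, in the case of MCMC, require sparsity and strong signals (Zhou and Chang 2023).

In this paper, we show that neither obstacle applies to a typical model. First, we prove that a uniformly random CG model can be identified with $O(n^2)$ exact tests, with any fixed probability below one. This is optimal, and it is of the same order as the cost of an UG model. Then, we prove that the same algorithm succeeds on polynomially many Gaussian samples when the weights are random in the sense of Section 4. It follows that, for such priors and sample sizes, the posterior over CG models can be approximately sampled in polynomial time.

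The closest earlier result concerns DAG models. (Franquesa Monés et al. 2026) learn them with $n^{O(s)}$ exact tests, where $s$ is the size of the largest undirected clique in the essential graph. Together with (Schmid and Sly 2022), this covers a fraction $1-\delta$ of the DAG models with a polynomial whose degree depends on $\delta$. We obtain the optimal degree, cover CG models and allow finite samples. Our algorithm builds on two ideas developed for DAGs: removing nodes in order of Markov boundary size (Mokhtarian et al. 2021), and watching which moral edges disappear when nodes are marginalized out (Squires et al. 2020).

Section 2 fixes our terminology. Section 3 treats exact tests and Section 4 treats Gaussian data. Section 5 discusses the scope of the results. The appendix contains the estimates on random graphs and random weights.

## 2 PRELIMINARIES

We mostly follow (Lauritzen 1996). All graphs are labelled, and the node set $V$ has $n\ge2$ elements. Undirected and directed edges are called lines and arrows. The components of a graph are the connected components left after deleting its arrows. A graph is a CG if its components can be ordered so that every arrow points to a later component. We write $G_A$ for the subgraph of $G$ induced by $A$.

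A set is ancestral if it contains $a$ whenever it contains $b$ and $a\to b$ or $a-b$ is an edge. The smallest ancestral set containing $W$ is $An(W)$. A set is terminal if its complement is ancestral. If $a\to b$, then $a$ is a parent of $b$ and $b$ is a child of $a$. A node without children is childless, though it may still have lines.

Two nodes are married if they are non-adjacent and have children in a common component. The moral graph is obtained by joining all married pairs and dropping directions. In the model represented by $G$, $\mathbf X$ is independent of $\mathbf Y$ given $\mathbf Z$ iff $\mathbf Z$ separates them in the moral graph of $G_{An(\mathbf X\cup\mathbf Y\cup\mathbf Z)}$. A complex is an induced subgraph $a\to v_1-\cdots-v_i\leftarrow b$ with $i\ge1$. Two CGs represent the same model iff their adjacencies and complexes coincide (Frydenberg 1990).

We treat two cases at once. In the first, "graph" and "model" mean CG and CG model. In the second, they mean DAG and DAG model. We fix one representative graph for each model, e.g. the largest CG in the first case. A random model is drawn uniformly from all the models over $V$. The letters $c$ and $C$ denote positive constants that may change from line to line.

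## 3 LEARNING FROM INDEPENDENCE TESTS

Let $G$ represent the unknown model. For $W\subseteq V$, let $U_W$ be the UG over $W$ that contains $a-b$ iff $a$ and $b$ are dependent given $W\setminus\{a,b\}$. A test reveals whether one pair is adjacent in one $U_W$. We only use the following two properties.

- (O1) If $W$ is ancestral, then $U_W$ is the moral graph of $G_W$.
- (O2) If two nodes of $W$ are adjacent in the moral graph of $G_{An(W)}$, then they are adjacent in $U_W$.

A witness for a set $A$ is a triple $(T,a,b)$, with $T\subseteq A$ and distinct $a,b\in A\setminus T$, such that $a-b$ is in $U_A$ but not in $U_{A\setminus T}$. Checking a triple takes two tests.

Our algorithm starts with $A=V$ and an empty graph $H$, and repeats the following stage. We write $m=|A|$.

- Quick search: Set $Z=\emptyset$. Perform up to $m$ rounds of the following two steps, stopping as soon as a witness is found.
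  - For each $v\in A$, choose $u\in A\setminus\{v\}$ uniformly. If $u$ and $v$ are non-adjacent in $U_A$, then compute the degree of $v$ in $U_A$, and add $v$ to $Z$ if the degree is below $5m/8$.
  - For each $T\subseteq Z$ and $b\in A\setminus T$, choose $a\in A$ uniformly and check whether $(T,a,b)$ is a witness.
- Exhaustive search: If no witness has been found, check all triples. If none is a witness, then add the lines of $U_A$ to $H$ and return $H$.
- Shrink: Let $(T,a,b)$ be the witness found. While there is a witness $(T',a',b')$ with $T'\subsetneq T$ and either $\{a',b'\}=\{a,b\}$ or $a'\in T$, replace $(T,a,b)$ by it.
- Peel: Add to $H$ each edge of $U_A$ that meets $T$, as a line if both ends are in $T$ and as an arrow into $T$ otherwise. Replace $A$ by $A\setminus T$.

**Lemma 1** *Under (O1) and (O2), every set $A$ visited is ancestral, and the algorithm returns a CG that represents the same model as $G$.*

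**Proof:** Let $A$ be ancestral, and let $a$ and $b$ be married in $G_A$. Let $D_{ab}$ be the smallest terminal set of $G_A$ containing all the components of $G_A$ in which both $a$ and $b$ have children. By acyclicity, $D_{ab}$ contains neither $a$ nor $b$. We have two facts.

- (W1) If $(T,a,b)$ is a witness for $A$, then $a$ and $b$ are married in $G_A$ and $D_{ab}\subseteq T$.
- (W2) If $a$ and $b$ are married in $G_A$, then $(T,a,b)$ is a witness for every terminal set $T$ of $G_A$ with $D_{ab}\subseteq T\subseteq A\setminus\{a,b\}$.

For (W1), (O1) and (O2) say that $a$ and $b$ are adjacent in the moral graph of $G_A$ but not in that of $G_{An(A\setminus T)}$. Hence they are married in $G_A$, and no node of $D_{ab}$ lies in $A\setminus T$. Fact (W2) follows from (O1) applied to $A$ and $A\setminus T$.

When shrinking ends, $T=D_{ab}$, since otherwise $(D_{ab},a,b)$ would be a valid replacement. Thus $T$ is non-empty and $A\setminus T$ is ancestral. Moreover, no $a'\in T$ is married to any $b'$ in $G_A$. Otherwise $D_{a'b'}\subseteq T\setminus\{a'\}$, which again gives a valid replacement. Likewise, (W2) shows that $G_A$ has no married pair for the final set $A$.

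Call the peeled sets and the final set blocks. We have shown that $H$ is obtained from $G$ by turning the arrows inside blocks into lines. It is a CG with the same adjacencies as $G$.

Consider a complex of $G$. Its inner nodes lie in one block, and its ends are married at the stage that produces that block. So the ends lie outside the block, and the complex is also in $H$. Conversely, a complex of $H$ is an induced path of $G$ that begins and ends with inward arrows. It therefore contains a complex of $G$. The arrows of the latter remain arrows in $H$, so the two complexes coincide. □

### 3.1 RESULTS

For a graph $F$, let $j(F)$ be its number of childless nodes, and let $\nu(F)$ be the number of non-adjacent pairs in its moral graph. We call $F$ regular if it has $m\ge16$ nodes and satisfies the following.

- (R1) A node has degree below $5m/8$ in the moral graph iff it is childless.
- (R2) There are a terminal set $T$ of childless nodes and a node $b$ such that at least $m/5$ nodes $a$ are married to $b$ with $D_{ab}\subseteq T$.

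Theorem 3 in the appendix shows that, in a random model, all the large ancestral sets are likely to induce regular graphs with small $j$ and $\nu$.

**Theorem 1** *Given exact tests, the algorithm identifies every model. For a random model and $0<\delta\le1/2$, the following hold.*

*(i) With probability at least $1-\delta$, the algorithm performs at most $Cn^2/\delta+\delta^{-C}$ tests and runs in time polynomial in $n$ and $1/\delta$.*

*(ii) Any algorithm that asks at most $n(n-1)/2$ yes-or-no questions identifies the model with probability tending to zero as $n\to\infty$.*

**Proof:** Correctness is Lemma 1. Consider a stage at which $G_A$ is regular. Write $j=j(G_A)\ge1$ and $\nu=\nu(G_A)$.

By (R1), only childless nodes enter $Z$. Each of them is added in a given round with probability at least $1-5m/(8(m-1))\ge1/3$. Once all of them are in $Z$, each round finds a witness with probability at least $1/5$, by (R2) and (W2). So the expected number of rounds is at most $3j+5$, and the quick search fails with probability at most

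$$m(2/3)^{\lfloor m/2\rfloor}+(4/5)^{m/2}.\tag{1}$$

Given the past, a round costs at most $m+2\nu+2m2^j$ tests in expectation. Here $2\nu$ accounts for computing degrees. After a successful quick search, shrinking scans at most $2^j(jm+1)$ triples at most $j$ times, and peeling costs at most $jm$ tests. These steps therefore cost $O(m3^j+\nu j)$ tests in expectation. Each ancestral set is visited at most once. Hence, by Theorem 3(c), their total cost $Y$ over all the regular stages satisfies $E[Y]=O(n^2)$.

Let $m_0=\lceil C\log_2(1/\delta)\rceil$ with $C$ large. Each of the following has probability at least $1-\delta/3$.

- All the ancestral sets with at least $m_0$ nodes induce regular graphs, by Theorem 3(b).
- The quick search succeeds at all the regular stages with $m\ge m_0$. This follows by summing (1), as at most one set of each size is visited.
- $Y\le Cn^2/\delta$, by Markov's inequality.

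Any stage costs $O(m^32^m)$ tests, so those with $m<m_0$ cost at most $\delta^{-C}$ in total. The work per test is polynomial in $n$. This proves (i).

For (ii), fix the random choices of the algorithm. It then has at most $2^{n(n-1)/2}$ possible outputs, which is a vanishing fraction of the models by Theorem 3(a). □

The proof of (i) applies to any answers that satisfy (O1) and (O2) and are fixed before the algorithm makes its random choices. It also shows that, on the same event, every $U_W$ queried has $W$ in the family

$$\mathcal W=\{A\setminus T:\ A\text{ ancestral},\ T\subseteq A,\text{ and either }|A|<m_0\text{ or all of }T\text{ is childless in }G_A\}.$$

## 4 LEARNING FROM GAUSSIAN DATA

Give each edge of the representative $G$ a real weight. Let $\Omega$ be the symmetric matrix with unit diagonal whose other entries are the weights of the lines. Let $\Theta_{va}$ be the weight of $a\to v$. Entries for absent edges are zero. Generate the components in order, drawing each component $\tau$ given the earlier ones as

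$$X_\tau\sim\mathcal N\big(\Omega_{\tau\tau}^{-1}(\Theta x)_\tau,\ \Omega_{\tau\tau}^{-1}\big).\tag{2}$$

Up to rescaling of the variables, every centered non-singular Gaussian distribution that is Markov with respect to $G$ has this form (Lauritzen 1996).

Fix $L\ge2$ and $L_0\ge1$. We consider any prior of the following kind.

- The model is uniformly distributed.
- Given the model, the weights are independent, and each may have its own distribution.
- The weight of an arrow lies in $[-L,L]$ and has density at most $L$.
- The weight of a line in a component $\tau$ lies in $[-1/|\tau|,1/|\tau|]$ and has density at most $L_0|\tau|$.
- The variables are finally rescaled by arbitrary positive factors.

The condition on lines makes $\Omega_{\tau\tau}$ positive definite, with eigenvalues at least $1/|\tau|$. The bound $L$ may depend on $n$. For instance, the weights of arrows may be uniform on $[-1,1]$, with $L=2$, or on $[-1/n,1/n]$, with $L=n$.

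The data are $N$ independent observations. We run the algorithm of Section 3, putting $a-b$ in $U_W$ iff the sample partial correlation of $a$ and $b$ given $W\setminus\{a,b\}$ exceeds $N^{-1/4}$ in absolute value. If it asks for more than $N$ tests, we stop and return the empty graph. This takes a number of arithmetic operations polynomial in $n$ and $N$. It requires no knowledge of the prior, and rescaling the variables does not affect it.

### 4.1 RESULTS

**Theorem 2** *For every $L_0$ there is a constant $C$ with the following property. Let $0<\delta\le1/2$ and $k=\lceil\log_2(1/\delta)\rceil$. Suppose that the model and the weights are drawn from a prior as above, and that*

$$N\ge n^C(Lk)^{Ck}.$$

*(i) The algorithm identifies the model with probability at least $1-\delta$.*

*(ii) The total variation distance between the distribution of the model returned, given the data, and the exact posterior has expectation at most $\delta$. This remains true after any number of transitions of any Markov chain that has the posterior as a stationary distribution.*

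**Proof:** Let $\Lambda=n(Lk)^k$, so that $\Lambda\ge n/\delta$ and $N\ge\Lambda^C$. Define $m_0=O(k)$ and $\mathcal W$ as in Section 3.1, with $\delta/4$ in place of $\delta$. Implied constants below depend only on $L_0$.

Let $t$ be the size of the largest component of $G$. Note that $|\mathcal W|\le2^{m_0}\sum_A2^{j(G_A)}$, where the sum is over the ancestral sets. By Theorem 3(c,d) and Markov's inequality, both $|\mathcal W|$ and $t!$ are at most $\Lambda^{O(1)}$ with probability at least $1-\delta/4$. Fix such a $G$.

Let $W\in\mathcal W$, let $a,b\in W$ be adjacent in the moral graph of $G_{An(W)}$, and let $\rho$ be their partial correlation given the rest of $W$. By Lemma 6 in the appendix,

$$P\big(|\rho|\le2N^{-1/4}\big)\le N^{-1/48}\Lambda^{O(1)}.$$

There are at most $n^2|\mathcal W|$ such partial correlations. So, for large $C$, all of them exceed $2N^{-1/4}$ in absolute value with probability at least $1-\delta/4$.

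A sample partial correlation $\hat\rho$ given $q$ variables is distributed as the sample correlation of $N-q$ Gaussian pairs with correlation $\rho$ (Fisher 1924). Applying Bernstein's inequality to the three averages that define the latter gives

$$P\big(|\hat\rho-\rho|\ge N^{-1/4}\big)\le6e^{-c\sqrt N}\qquad\text{for }N\ge2n.$$

Hence, with probability at least $1-\delta/4$, the error is below $N^{-1/4}$ for all the pairs in all the sets of $\mathcal W$. Since independencies of the model have $\rho=0$, the estimated graphs then satisfy (O1) and (O2) on $\mathcal W$.

Define a second set of answers that equals the estimated one on $\mathcal W$ when these three events occur, and is exact otherwise. It always satisfies (O1) and (O2). By Section 3.1, with probability at least $1-\delta/4$, the run on these answers stays within $\mathcal W$ and performs at most $N$ tests. When all four events occur, that run coincides with the run on the data, and Lemma 1 proves (i).

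Given the data, the true model is distributed according to the posterior. The true and the returned models are thus a coupling of the two distributions in (ii), and they differ with overall probability at most $\delta$. Finally, a Markov transition cannot increase the distance to a stationary distribution. □

## 5 DISCUSSION

We have shown that a uniformly random CG model is identified, with any fixed probability below one, by $O(n^2)$ exact tests. Under the priors of Section 4, it is also identified by polynomially many Gaussian samples in polynomial time.

Almost all the models covered are neither UG models nor DAG models. The appendix gives at least $c\,n!\,2^{n(n-1)/2}$ CG models, and UGs and DAGs together are exponentially fewer. Therefore, the additional models reported in (Peña 2007) are learnable, under the same uniform distribution with which they were counted.

The results have three limitations. First, the uniform prior favors dense graphs and our analysis relies on this, so priors that favor sparse graphs are not covered. Second, the constant $C$ in Theorem 2 is large, and we do not claim that the sample size is optimal. Third, Theorem 2(ii) holds because the posterior is concentrated and we can find where. It supplies an initial state from which MCMC needs no burn-in at accuracy $\delta$. It does not bound the mixing time from other states, or when the sample is so small that the posterior is diffuse.

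## APPENDIX

In Lemmas 2 to 4, $F$ is drawn uniformly from the graphs, rather than the models, over $m$ nodes. Let $g_m$ be the number of these graphs, and let $h_m=g_m/(m!\,2^{\binom m2})$. For DAGs, $h_m\alpha^m$ converges to a positive constant, where $\alpha\approx1.488$ (Robinson 1973, Stanley 1973).

A split is an ordered partition $(B,S,R)$ of the nodes into possibly empty sets such that $B$ and $B\cup S$ are ancestral and $F_S$ has no arrows. Condition on a given triple being a split. Then $F_B$, $F_S$, $F_R$ and the possible forward arrows between the three sets are independent. Moreover, $F_B$ and $F_R$ are uniform, and each of these arrows is present with probability $1/2$.

**Lemma 2** *There is a constant $\kappa$ such that the expected number of splits with $|S|=t$ and $|R|=r$ is at most $\kappa^{t+1}/t!$.*

**Proof:** Let $b=m-t-r$. A given triple is a split in at most $g_b\,2^{\binom t2}g_r\,2^{bt+br+tr}$ graphs. So the expectation is at most $h_bh_r/(t!\,h_m)$. This settles the DAG case.

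For CGs, let $e_i$ be the sum of $(-1)^{\#\text{components}}$ over the UGs on $i$ nodes. Inclusion-exclusion over terminal components, as in (Steinsky 2003), gives

$$\sum_{i=0}^m\binom mi e_i\,2^{i(m-i)}g_{m-i}=0\qquad(m\ge1).$$

By the exponential formula, $\sum_ie_ix^i/i!=1/p(x)$ as formal series, where $p(x)=\sum_i2^{\binom i2}x^i/i!$. The series $p$ also counts tournaments, and a tournament is a sequence of strongly connected tournaments (Moon 1968). Hence, for $i\ge1$, $-e_i$ is the number of strongly connected tournaments on $i$ nodes.

It follows that $h_m=\sum_{i=1}^mf_ih_{m-i}$ with $f_i\ge0$ and $f_1=h_0=1$. Thus $h_m$ is the sum of $f_{i_1}f_{i_2}\cdots$ over the compositions $m=i_1+i_2+\cdots$. In particular $h_t\ge1$, and concatenating compositions gives $h_bh_r\le h_bh_th_r\le h_m$. □

Taking $t=0$ has the following consequence. If $F'$ is a uniform graph over $n\ge m$ nodes and $\varphi\ge0$ does not depend on labels, then

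$$E\sum_{A\text{ ancestral in }F',\ |A|=m}\varphi(F'_A)\ \le\ \kappa\,E[\varphi(F)].\tag{3}$$

**Lemma 3** *We have $E\sum_\tau\sqrt{|\tau|!}=O(m)$, where $\tau$ ranges over the components of $F$. Moreover, $E[3^{j(F)}]=O(1)$ and $E[\nu(F)j(F)]=O(m)$.*

**Proof:** Every component $\tau$ gives a split with $B=An(\tau)\setminus\tau$ and $S=\tau$. So the expected number of components of size $t$ is at most $m\kappa^{t+1}/t!$. This proves the first bound.

Order the components, and take the split of the first one that has a childless node. No node of $B$ is childless, so $j(F)\le t+j(F_R)$. Also, some node of $S$ has no child in $R$, which for a given split has probability at most $t2^{-r}$. Thus $y_m=E[3^{j(F)}]$ satisfies $y_0=1$ and

$$y_m\le\sum_{t\ge1}\sum_{r<m}\frac{\kappa^{t+1}}{t!}\,t\,2^{-r}3^ty_r\le C\sum_{r<m}2^{-r}y_r.$$

The last sum grows by a factor of at most $1+C2^{-m}$ from $m$ to $m+1$, so it is bounded. This proves the second bound.

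Finally, let $u$ and $v$ be non-adjacent in the moral graph. Let $S$ be the union of the terminal components of $F_{An(\{u,v\})}$, and let $B=An(\{u,v\})\setminus S$. This gives a split in which $S$ contains $u$ or $v$, and the two nodes have no common child in $R$. For a given split, there are at most $tm$ pairs in $B\cup S$ that meet $S$, and each has no common child in $R$ with probability $(3/4)^r$. Since $j(F)\le j(F_B)+t+r$, the second bound yields

$$E[\nu(F)j(F)]\le\sum_{t,r}\frac{\kappa^{t+1}}{t!}\,tm\,(3/4)^r(C+t+r)=O(m).\qquad\square$$

**Lemma 4** *The graph $F$ is regular except with probability $O(e^{-cm})$.*

**Proof:** We may assume that $m$ is large. Let $s=\lceil m/100\rceil$. By Lemma 3 and Markov's inequality, except with probability $O(e^{-cm})$, we have $j(F)<s$ and all the components have fewer than $s$ nodes. Collecting components from the end of their order then gives a terminal set $R$ with $s\le|R|<2s$. Its complement $B$ has at least $0.97m$ nodes.

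Condition on a given set $R$ of such a size being terminal. By Hoeffding's inequality, the following hold except with probability $O(m^2e^{-cm})$.

1. Each node of $R$ has at most $0.51m$ parents in $B$.
2. For all distinct $v,w\in R$, at least $0.7m$ nodes of $B$ are parents of $v$ or $w$.
3. For all distinct $v,w\in R$, at least $m/5$ nodes of $B$ are parents of $w$ but not of $v$.
4. Each node of $B$ has at least two children in $R$.

The expected number of terminal sets of these sizes is at most $\kappa s$, by Lemma 2. So we may assume that our set $R$ has all four properties.

A childless node lies in $R$ and is not married, so its moral degree is at most $0.51m+2s<5m/8$. If $v\in R$ has a child $w$, then $w\in R$, and $v$ is adjacent in the moral graph to all the parents of $v$ or $w$ in $B$. If $v\in B$, then it is adjacent in the moral graph to all the other parents of two of its children in $R$. In both cases the degree is at least $0.7m-1\ge5m/8$. This proves (R1).

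Since $|R|>j(F)$, some node of $R$ has a child. Among such nodes, choose $b$ in the latest component, and let $w$ be a child of $b$. Let $T$ be the union of the components containing children of $b$. By the choice of $b$, all the nodes of $T$ are childless, so $T$ is terminal. Any $a\in B$ that is a parent of $w$ but not of $b$ is married to $b$, with $D_{ab}\subseteq T$. This proves (R2). □

We now pass from graphs to models. For DAGs, the first assertion in (a) below is known (Schmid and Sly 2022).

**Theorem 3** *Let $G$ be the representative of a random model over $n$ nodes.*

*(a) The number of models is at least $cg_n$, and hence at least $n!\,2^{\binom n2}e^{-O(n)}$.*

*(b) The probability that $G_A$ is not regular for some ancestral $A$ with $|A|\ge m$ is $O(e^{-cm})$.*

*(c) $E\sum_A\big(|A|\,3^{j(G_A)}+\nu(G_A)j(G_A)\big)=O(n^2)$, where $A$ ranges over the ancestral sets.*

*(d) $E\sum_\tau\sqrt{|\tau|!}=O(n)$, where $\tau$ ranges over the components.*

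**Proof:** For a uniform graph, (b) to (d) follow from (3) and Lemmas 3 and 4. In particular, there is a constant $m_1$ such that, in at least half of the graphs, all the ancestral sets with at least $m_1$ nodes induce regular graphs. Call these graphs good.

Fix a model that has good graphs. Start with $A=V$, which is ancestral in all of them, and repeat the following while $|A|\ge m_1$. By (R1), the exact graph $U_A$ determines the set $J$ of nodes that are childless within $A$. By (R2) and (W2), there is a witness $(T,a,b)$ with $T\subseteq J$. Choose one with $|T|$ minimum, breaking ties by a fixed rule. This choice depends only on the model.

In each good graph of the model, (W1) and (W2) give $T=D_{ab}$. So $T$ is terminal and childless within $A$. The edges within $A$ that meet $T$ are therefore those of $U_A$, as lines inside $T$ and as arrows into $T$ otherwise. Continue with the ancestral set $A\setminus T$.

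Consequently, all the good graphs of a model agree except inside a fixed set of fewer than $m_1$ nodes. There are at most $4^{m_1^2}$ of them, which proves (a). By (a), $G$ takes each value with probability at most $1/(cg_n)$. So (b) to (d) carry over from the uniform graph at the cost of a constant factor. □

It remains to show that the partial correlations we need are not too small.

**Lemma 5** *Let $x_1,\dots,x_q$ be independent, with $|x_i|\le\beta_i$ and density at most $\beta_i$, where $\beta_i\ge1$. Let $f$ be a polynomial of degree at most six in each variable. Suppose that some monomial of $f$ has a coefficient of absolute value at least one and divides no other monomial of $f$. If $I$ indexes the variables in that monomial, then*

$$P(|f|\le\varepsilon)\le\varepsilon^{1/12}\prod_{i\in I}10\beta_i^2.$$

**Proof:** First consider one variable $x$ with bound $\beta$, and a polynomial $g(x)=\lambda\prod_l(x-z_l)$ with at most six complex roots. Any coefficient $\gamma$ of $g$ satisfies $|\gamma|\le|\lambda|\prod_l(1+|z_l|)$. Also, $1+|z_l|\le3\beta\max(1,|x-z_l|)$. Hence

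$$|g(x)|\ge|\gamma|\,(3\beta)^{-6}\prod_l\min(1,|x-z_l|).$$

For every $z$, we have $E[\min(1,|x-z|)^{-1/2}]\le1+4\beta$. So Hölder's inequality gives $E|g|^{-1/12}\le10\beta^2|\gamma|^{-1/12}$.

Now condition on the variables outside $I$. This does not change the coefficient of the chosen monomial. Integrate the variables in $I$ one at a time, each time taking for $\gamma$ the coefficient of the power that occurs in the monomial. We obtain $E|f|^{-1/12}\le\prod_{i\in I}10\beta_i^2$, and Markov's inequality finishes the proof. □

**Lemma 6** *Fix $G$, let $t$ be the size of its largest component, and draw the weights as in Section 4. Let $A$ be ancestral, $T\subseteq A$ and $W=A\setminus T$. Let $a,b\in W$ be adjacent in the moral graph of $G_{An(W)}$, and let $\rho$ be their partial correlation given the rest of $W$. Then $P(|\rho|\le\varepsilon)\le\varepsilon^{1/12}Q$, where*

*(i) $Q=(nL\,t!)^{O(1)}$ if all the nodes of $T$ are childless in $G_A$, and*

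*(ii) $Q=(L|A|)^{O(|A|)}$ in any case.*

*The implied constants depend only on $L_0$.*

**Proof:** Restrict all matrices to $A$, and let $m=|A|$ and $M=\Omega-\Theta$. By (2), the precision matrix of $X_A$ is

$$K=M^\top\Omega^{-1}M=\Omega-\Theta-\Theta^\top+\Theta^\top\Omega^{-1}\Theta.$$

The precision matrix of $X_W$ is $K^W=K_{WW}-K_{WT}K_{TT}^{-1}K_{TW}$. Every diagonal entry of $K$, and so of $K^W$, is at most $2m^2L^2$. Hence $|\rho|\ge|K^W_{ab}|/(2m^2L^2)$. By Hadamard's inequality, all the principal minors of $\Omega$ are at most one. We apply Lemma 5 with $\beta=L$ for arrows and $\beta=L_0|\tau|$ for lines in $\tau$.

(i) The columns of $\Theta$ indexed by $T$ vanish, so

$$K^W_{ab}=K_{ab}-M_{Ta}^\top\,\Omega_{TT}^{-1}M_{Tb}.$$

If $a$ and $b$ are adjacent in $G$, then this is, up to sign, the weight of their edge plus terms that do not involve that weight. The bound on its density gives the claim.

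Otherwise, $a$ and $b$ both have children in a component $\tau\subseteq An(W)$. This component is not contained in $T$, because it would then be terminal in $G_A$ and disjoint from $W$. Let $S=T\cap\tau$. Since $\Omega$ is block diagonal over the components,

$$K^W_{ab}=\Theta_{\tau a}^\top\,\Gamma\,\Theta_{\tau b}+z,\qquad\Gamma=\Omega_{\tau\tau}^{-1}-[\Omega_{SS}^{-1}].$$

Here the brackets denote padding with zeros, and $z$ involves neither the lines in $\tau$ nor the arrows into $\tau$.

No entry of $\Gamma$ vanishes identically. To see this, give every line the weight $-\eta$ for a small $\eta>0$. Then $\Gamma_{uw}$ is the sum of $\eta^{\text{length}}$ over the walks from $u$ to $w$ in $\tau$ that are not contained in $S$. Such walks exist because $\tau$ is connected and $S\ne\tau$.

Condition on all the weights except those of the lines in $\tau$ and the arrows into $\tau$. Consider the polynomial

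$$f=\det\Omega_{\tau\tau}\,\det\Omega_{SS}\,K^W_{ab}.$$

It satisfies $|f|\le|K^W_{ab}|$ and has degree at most four in each weight. It has monomials that contain weights of arrows. Each of these has an integer coefficient and contains two such weights and at most $2|\tau|$ weights of lines. Among them, one of maximum degree divides no other monomial of $f$. Lemma 5 gives

$$P(|f|\le\varepsilon)\le\varepsilon^{1/12}(10L^2)^2(10L_0^2t^2)^{2t}.$$

This proves (i), because $t^t\le(t!)^2$ and $C^t\le e^Ct!$.

(ii) Let $T_a=T\cup\{a\}$ and $T_b=T\cup\{b\}$, and put

$$f=\det\begin{pmatrix}\Omega&M_{AT_b}\\ M_{AT_a}^\top&0\end{pmatrix}=\pm\det\Omega\,\det K_{TT}\,K^W_{ab}.$$

By Hadamard's inequality, $|\rho|\ge|f|/(2m^2L^2)^m$. The polynomial $f$ has integer coefficients and total degree at most $2m$. Its degree in each weight is at most six, as no weight occupies more than six entries of the matrix.

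Every CG has a non-singular Gaussian distribution whose independencies are exactly those of its model (Peña 2011). In the model of $G_A$, the nodes $a$ and $b$ are dependent given the rest of $W$. Hence $f$ is not the zero polynomial. Applying Lemma 5 to a monomial of maximum degree proves (ii). □
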